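# How many copositivity checks does global optimality need? Sharp lower bounds for quadratic optimization over polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a criterion of Bomze, global optimality of a KKT point of a quadratic problem over an $n$-dimensional polytope amounts to $m$ copositivity checks of order $n$, one for each facet missing the point. We show that this number cannot be reduced in general. The lower bounds cover conic criteria which are affine in the objective and in arbitrarily many auxiliary variables. Linear matrix inequalities of any size are free of charge, and a check may use any semialgebraic convex cone of dimension at most $n(n+1)/2$. For every $n\ge 32$ and $m\ge2$ we construct a polytope and a vertex at which all $m$ checks are needed. On the standard simplex, at any point with support size $m\ge 2$ and for $n$ above a threshold of order $m^6$, the $m$ checks of order $n$ remain necessary even if all checks of lower order are free as well.

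**Key words:** Copositive matrices, global optimality condition, non-convex quadratic optimization, extended formulation, lower bound

## 1 Counting copositivity checks in global optimality conditions

### 1.1 Conic optimality criteria

Let $M\subset\mathbb R^n$ be a polytope with non-empty interior, fix $\bar x\in M$, and consider the quadratic problem (QP)
$$\min\{f(x)=\tfrac12x^\top Qx+q^\top x : x\in M\}.$$
We write $A[w]=w^\top Aw$, and call a symmetric matrix $A$ *$\Gamma$-copositive* if $A[w]\ge0$ for all $w$ in the cone $\Gamma$. The zero vector is $o$, the all-ones vector is $e$, the unit vectors are $e_i$, and $\mathbb R^k_{++}$ is the open orthant.

Denote by $F_1,\dots,F_m$ the facets of $M$ which do not contain $\bar x$, and call them *inactive*. If $F_i$ is defined by the constraint $a_i^\top x\le b_i$, put
$$\Gamma_i=\mathbb R_+(F_i-\bar x),\qquad Q_i=a_i\nabla f(\bar x)^\top+\nabla f(\bar x)a_i^\top+(b_i-a_i^\top\bar x)\,Q .$$
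For polytopes, Bomze's criterion [4, Thm. 2.2], see also [3], reads
$$\bar x\text{ is a global solution}\iff\bar x\text{ is a KKT point and }Q_i\text{ is }\Gamma_i\text{-copositive for }i=1,\dots,m.\tag{1}$$
Local optimality of a KKT point takes only one check [4, Thm. 1.2], and the two counts are compared at the end of Section 2 of [4]. We ask whether the factor $m$ belongs to the problem or merely to the decomposition of $M$ behind (1). To this end we admit a wide class of competitors.

**Definition 1.1** Let $\mathcal G$ be the closed convex cone of all data $(Q,q)$ for which $\bar x$ is a global solution. A *conic criterion* for $(M,\bar x)$ is a system
$$L_0(Q,q,u)\succeq O,\qquad L_j(Q,q,u)\in C_j,\quad j=1,\dots,r,\tag{2}$$
with the following properties:

(a) $u$ is a finite vector of auxiliary variables, all $L_j$ are affine, and $L_0$ takes values in the symmetric matrices of some order;

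(b) each $C_j\subseteq\mathbb R^{d_j}$ is a semialgebraic convex cone, not necessarily closed;

(c) the set of all $(Q,q)$ for which (2) is solvable in $u$ has closure $\mathcal G$.

The last $r$ conditions in (2) are the *checks* of the criterion, and $d_j$ is the *size* of the $j$-th check.

The maps and cones may depend on $(M,\bar x)$ in any way. Linear conditions and linear matrix inequalities (LMIs) can be collected in $L_0$ and are not counted. Copositivity of order $k$, over any semialgebraic cone in $\mathbb R^k$, is a check of size $\binom{k+1}2$. So (1) is a conic criterion with $m$ checks of size
$$N=\binom{n+1}2 .$$
The closure in (c) also admits sufficient conditions which miss some boundary cases, as strict copositivity does.

### 1.2 Two lower bounds

The closest earlier result is due to Bodirsky, Kummer and Thom [2]: the copositive cone of order $n\ge5$ has no description by LMIs with auxiliary variables. This gives $r\ge1$ at a vertex of a simplex of dimension $n\ge 5$. Nishijima [10] extends their theorem to symmetric cones of rank at least five. Averkov [1] and Saunderson [12] bound from below the size, or the facial complexity, of the cones in a lifted description, in models where large LMIs are not free. No lower bound beyond $r\ge1$ seems to be known for criteria of the form (2). Both bounds below are attained by (1).

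**Theorem 1.1** *Let $n\ge32$ and $m\ge2$. There are an $n$-dimensional polytope $M$ with at most $n+10m$ facets and a vertex $\bar x$ with exactly $m$ inactive facets such that every conic criterion whose checks have size at most $N+n-32$ has at least $m$ checks. In particular, fewer than $m$ copositivity checks of order at most $n$ never suffice.*

In Theorem 1.1 all checks are counted. If $n$ is large compared to $m$, we can also give away those of lower order, and the feasible set can be a simplex.

**Theorem 1.2** *Let $m\ge2$, $g=2m^2(m+1)+m+3$ and $n\ge\binom{g+2}2$. Let $M$ be an $n$-dimensional simplex, and let $\bar x\in M$ have exactly $m$ positive barycentric coordinates, so that $m$ facets are inactive. Then every conic criterion whose checks have size at most $N$ has at least $m$ checks of size greater than $\binom n2$. In particular, a criterion made of LMIs and copositivity checks of order at most $n$ contains at least $m$ checks of order exactly $n$.*

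Both proofs exhibit a family of objectives for which LMIs fail on all inactive facets at once. A rank count then limits the number of failures which one check can repair.

**Remark 1.1** A restriction on the size is needed. Indeed, $\bar x$ is a global solution if and only if the homogenization of $f-f(\bar x)$ is copositive on the cone over $M$, which is a single check of order $n+1$. Thus, in the situations above, lowering the order from $n+1$ to $n$ raises the least number of checks from one to exactly $m$.

**Remark 1.2** Some restriction on $(M,\bar x)$ is needed too. If $n\le4$, triangulate the cones $\Gamma_i$ and use Diananda's theorem [5] that a copositive matrix of order at most four is the sum of a positive-semidefinite and a nonnegative matrix. This turns (1) into a criterion with $r=0$. We do not settle the dimensions $5\le n\le31$, nor the best threshold in Theorem 1.2. The theorems concern criteria of the form (2), not running times of algorithms.

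## 2 A decomposition forced by every conic criterion

### 2.1 Multipliers and kernels of bounded rank

Let $\Lambda=\mathbb R_+(\{1\}\times M)\subset\mathbb R^{n+1}$ and $\bar w=(1,\bar x)$. Homogenizing $f-f(\bar x)$ is a linear change of the data, after which
$$\mathcal G=\{A : A\text{ is }\Lambda\text{-copositive and }A[\bar w]=0\}.$$
Up to linear coordinates, every pointed, full-dimensional polyhedral cone $\Lambda$ with a point $\bar w\in\Lambda\setminus\{o\}$ arises in this way. The inactive facets are those missing $\bar w$.

We use the following standard facts [6]. First-order definitions preserve semialgebraicity, and semialgebraic families of non-empty sets have semialgebraic selections. Bounded semialgebraic functions of one variable have one-sided limits. A semialgebraic function on an open set is $C^1$ on a dense open subset. If finitely many semialgebraic sets cover an open box, one of them contains an open box.

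A *kernel* is a real function $s(\cdot,\cdot)$ on a product of two sets. Its *rank* is the supremum of the ranks of its finite submatrices. Since minors are continuous, a bound on the rank survives pointwise limits.

The first lemma is a version of the factorization theorem of Gouveia, Parrilo and Thomas [7], with semialgebraic choices as in Scheiderer's work [13].

**Lemma 2.1** *Given a conic criterion, there are finitely many semialgebraic kernels $\sigma_l$ of finite rank, and semialgebraic kernels $s_j\ge0$ of rank at most $d_j$, such that*
$$A[w]=\sum_l\sigma_l(A,w)^2+\sum_{j=1}^rs_j(A,w)\quad\text{for all }(A,w)\in\mathcal G\times\Lambda.\tag{3}$$

**Proof.** Let $\mathcal F$ be the convex set of solutions $(A,u)$ to (2), and $\mathcal K$ its projection to the $A$-space. For $j\ge1$, replace $C_j$ by the cone of positive multiples of points in $L_j(\mathcal F)$. Replace the semidefinite cone by its smallest face containing $L_0(\mathcal F)$. This does not change $\mathcal F$.

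A relative interior point of $\mathcal F$ is now mapped into the relative interior of each cone, so conic duality holds with dual attainment [11, §§6, 31]. Fix $w\in\Lambda$. As $A[w]\ge0$ on $\mathcal F$, we obtain a number $\delta\ge0$ and multipliers $B_j$ with
$$A[w]=\delta+\sum_{j=0}^r\langle B_j,L_j(A,u)\rangle\quad\text{on }\mathcal F,$$
all terms being nonnegative on $\mathcal F$. Compressing $B_0$ to the common range of the matrices in the face, we may assume $B_0\succeq O$.

Select $\delta(w)$, $B_j(w)$ and, for $A\in\mathcal K$, a solution $u(A)$ semialgebraically. Put $s_j=\langle B_j(w),L_j(A,u(A))\rangle$. As the $\sigma_l$, take $\sqrt{\delta(w)}$ and the entries of $L_0(A,u(A))^{1/2}B_0(w)^{1/2}$. This proves (3) on $\mathcal K\times\Lambda$.

Finally, fix $A_0$ in the relative interior of $\mathcal K$. For $A\in\mathcal G$, evaluate all kernels at $(1-\varepsilon)A+\varepsilon A_0\in\mathcal K$ and let $\varepsilon\searrow0$. They stay bounded by (3), so the limits exist and have the stated properties. □

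A *signomial* is a finite sum $\sum_\alpha c_\alpha t^\alpha$ on $\mathbb R^k_{++}$ with real exponent vectors $\alpha$. The idea of passing from a lift to such sums by diagonal scalings at widely separated scales comes from [2], where it is carried out for LMIs with Hahn series. Here we also need to keep track of the ranks of the coefficients.

Suppose that $\Lambda=\Lambda_1\times\dots\times\Lambda_k$, and that $\bar w$ is non-zero in only one factor. For $t\in\mathbb R^k_{++}$, let $D_t$ multiply the $i$-th block of coordinates by $t_i$. Then $D_t\Lambda=\Lambda$ and $D_t\mathcal GD_t=\mathcal G$.

**Lemma 2.2** *In this situation, a conic criterion yields semialgebraic functions $\chi_l(A,w;t)$ and $\pi_j(A,w;t)\ge0$ on $\mathcal G\times\Lambda\times\mathbb R^k_{++}$, all of them signomials in $t$, such that*
$$A[D_tw]=\sum_l\chi_l(A,w;t)^2+\sum_{j=1}^r\pi_j(A,w;t).\tag{4}$$
*If the kernel $\pi_{j,\alpha}(A,w)$ denotes the coefficient of $t^\alpha$ in $\pi_j$, then*
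$$\sum_\alpha\operatorname{rank}\pi_{j,\alpha}\le d_j .\tag{5}$$

**Proof.** For each kernel $s$ in (3), including the $\sigma_l$, define
$$\bar s(A,w)=\lim_{\tau_1\searrow0}\cdots\lim_{\tau_k\searrow0}s(D_\tau^{-1}AD_\tau^{-1},D_\tau w).$$
This substitution leaves the left-hand side of (3) unchanged. So each limit is that of a bounded semialgebraic function of one variable. The new kernels are semialgebraic and satisfy (3) and the same rank bounds. Rescaling $\tau$ shows that $\bar s(D_tAD_t,w)=\bar s(A,D_tw)$.

Put $\pi(A,w;t)=\bar s(A,D_tw)$. The functions obtained in this way satisfy (4). With $\circ$ denoting the componentwise product, we also have
$$\pi(A,w;t'\circ t)=\bar s(D_{t'}AD_{t'},D_tw).\tag{6}$$

Fix $(A,w)$. By (6), the dilates of $\pi(A,w;\cdot)$ span a finite-dimensional, dilation-invariant space $V$ of semialgebraic functions. All its members are $C^1$ on a common open set, hence everywhere by invariance. So dilation by $(e^{\xi_1},\dots,e^{\xi_k})$ acts on $V$ as $\exp(\sum_i\xi_iT_i)$, with commuting linear maps $T_i$.

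Suppose some $T_i$ had a non-real eigenvalue or a non-trivial Jordan block. Along a line in the $i$-th coordinate direction, some member of $V$ would then be a non-zero multiple of $t_i^a\cos(b\log t_i+c)$ with $b\ne0$, or of $t_i^a(c+\log t_i)$. Neither function is semialgebraic. Hence $V$ has a basis of common real eigenfunctions, and these are monomials. Thus $\pi$ is a signomial in $t$.

For (5), take any finite sets of matrices $A$ and of vectors $w$. Let $\alpha_1,\dots,\alpha_R$ be all exponents which occur for them, and $P_1,\dots,P_R$ the corresponding matrices of coefficients. Distinct monomials are linearly independent, so there are points $t^{(1)},\dots,t^{(R)}$ for which $X=[(t^{(a)})^{\alpha_b}]_{a,b}$ is nonsingular. By (6),
$$(X\otimes I)\operatorname{diag}(P_1,\dots,P_R)(X^\top\otimes I)$$
is a matrix of values of $\bar s$. Therefore $\sum_b\operatorname{rank}P_b\le\operatorname{rank}\bar s$. □

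### 2.2 Signomials below a copositive form

Suppose that a signomial satisfies $|\pi(t)|\le c\|t\|^\delta$ on $\mathbb R^k_{++}$, with $\delta>0$. Consider its growth along $t=(e^{\lambda\xi_1},\dots,e^{\lambda\xi_k})$ as $\lambda\to\infty$. For every exponent $\alpha$ we get $\xi^\top\alpha\le\delta\max_i\xi_i$, first for generic $\xi$ and then for all $\xi$. Hence $\alpha\ge o$ and $e^\top\alpha=\delta$.

In particular, all signomials in (4) extend continuously to $\mathbb R^k_+$. The *restriction* to an index set $I$ is obtained by setting all other variables to zero. It preserves inequalities and retains exactly the terms in the variables indexed by $I$.

**Lemma 2.3** *Let $h$ be a positive-semidefinite quadratic form on $\mathbb R^k$ with null space $W$. Assume that $W$ meets $\mathbb R^k_{++}$ and that no two coordinate functions are proportional on $W$. Then every signomial $\pi$ with $0\le\pi\le h$ is a quadratic form whose null space contains $W$.*

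**Proof.** Put $W_+=W\cap\mathbb R^k_{++}$. We first claim: if $\sum_\gamma t^\gamma P_\gamma(t)=0$ on $W_+$, with polynomials $P_\gamma$ and distinct $\gamma\in[0,1)^k$, then every $P_\gamma$ vanishes on $W_+$.

Given $a\in W_+$, the assumptions provide $b\in W$ such that the numbers $b_i/a_i$ are non-zero and distinct. Substitute $t=a+\lambda b$. Analytic continuation in $\lambda$ around $-a_i/b_i$ multiplies the $\gamma$-term by $\exp(2\pi\sqrt{-1}\,\gamma_i)$. Distinct $\gamma$ thus give distinct characters of $\mathbb Z^k$. These are linearly independent, so each term vanishes separately, and $P_\gamma(a)=0$.

Now group the terms of $\pi$ by the fractional parts of their exponents: $\pi=\sum_\gamma t^\gamma P_\gamma$, with $P_\gamma$ homogeneous of degree $2-e^\top\gamma$. On $W_+$ we have $\pi=0$, so all $P_\gamma$ vanish there. Since $\pi\ge0$, also
$$o=\nabla\pi=\sum_\gamma t^\gamma\nabla P_\gamma\quad\text{on }W_+,$$
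so all $\nabla P_\gamma$ vanish there as well. For $\gamma\ne o$ the degree of $P_\gamma$ is at most one, whence $P_\gamma=0$. So $\pi=P_o$, and its gradient vanishes on $W$. □

The sign argument in the next proof is the one known for the Horn form; see [2, Ex. 3.4] and the references there.

**Lemma 2.4** *Let $h$ be a quadratic form, and let $G$ be a connected graph with an odd cycle on some of its variables. Assume that for every path $i,j,l$ with two edges, the restriction of $h$ to $\{i,j,l\}$ is $(t_i-t_j+t_l)^2$. Let $\pi$ be a signomial with $0\le\pi\le h$.*

*(a) There is a $\rho\ge0$ such that, whenever $i$ and $j$ have distance at most two in $G$ (including $i=j$), the coefficient of $t_it_j$ in $\pi$ is $\rho$ times that in $h$.*

*(b) If $\pi$ is the square of a signomial, then $\rho=0$.*

**Proof.** (a) By Lemma 2.3, the restriction of $\pi$ to such a path is a nonnegative multiple of $(t_i-t_j+t_l)^2$. The factor is the common coefficient of $t_i^2$, $t_j^2$ and $t_l^2$. Every edge lies on such a path and $G$ is connected, so all factors agree.

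(b) Let $\pi=\chi^2$. By analyticity, $\chi$ restricts to $\pm\sqrt\rho\,(t_i-t_j+t_l)$ on each of these paths. Hence $\chi(e_i)=-\chi(e_j)$ for every edge $\{i,j\}$. Going around the odd cycle gives $\chi(e_i)=0$, so $\rho=0$. □

To verify copositivity we use the shifting argument of Motzkin and Straus [9]; cf. also the completion theorem in [8]. Call two generators $w,w'$ of a polyhedral cone *incompatible* for $A$ if $A[w-w']\le0$.

**Lemma 2.5** *If $A$ is not copositive on a finitely generated cone, then $A$ is negative at some nonnegative combination of generators no two of which are incompatible.*

**Proof.** Take a violating combination with minimal support. If it contained an incompatible pair, $A[\cdot]$ would be concave along the segment obtained by shifting weight between these two generators. One endpoint would be violating and have smaller support. □

For instance, if $G$ is a triangle-free graph, then
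$$h_G(t)=\Big(\sum_it_i\Big)^2-4\sum_{\{i,j\}\text{ edge of }G}t_it_j$$
is nonnegative on the orthant. Indeed, non-adjacent unit vectors are incompatible, and on an edge $h_G$ is a square. The form $h_G$ also has the path property required in Lemma 2.4.

## 3 The case of fixed dimension

### 3.1 The feasible set

We construct two cones in $\mathbb R^4$, with coordinates $z=(z_0,z_1,z_2,z_3)$. For $\lambda>\frac12$ put
$$\varphi(\lambda)=\max_{1\le i\le m}(2i\lambda-i^2)>0,\qquad z(\lambda)=\big(1,\ \lambda,\ \lambda^2+\varphi(\lambda)^2,\ \varphi(\lambda)\big).$$
The quadratic form
$$\zeta(z)=z_0z_2-z_1^2-z_3^2$$
vanishes along this curve, and takes the value $-1$ at $\bar z=(0,0,0,1)$.

For $|\lambda-i|<\frac12$, the point $z(\lambda)$ runs through a parabolic arc spanning the hyperplane $H_i=\{z:z_3=2iz_1-i^2z_0\}$. The other arcs do not meet $H_i$. Choose three points on each of the $m$ arcs so that any four of the resulting points $z^1,\dots,z^{3m}$ are linearly independent. This can be done successively. When a point on the $i$-th arc is due, at most two earlier points lie in $H_i$. So the span of up to three earlier points differs from $H_i$ and meets the arc in finitely many points.

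Let $\Gamma\subset\mathbb R^3$ be generated by the vectors formed by the first three coordinates of the $z^s$. All $3m$ generators are extreme, because $\lambda^2+\varphi(\lambda)^2$ is strictly convex. Define
$$Z=\{z:(z_0,z_1,z_2)\in\Gamma,\ z_3\ge2iz_1-i^2z_0\text{ for }i=1,\dots,m\}.$$
This cone is full-dimensional, and
$$z\ge o\quad\text{and}\quad z_0z_2\ge z_1^2\qquad\text{for all }z\in Z.\tag{7}$$
The face of $Z$ above the $s$-th extreme ray of $\Gamma$ is generated by $z^s$ and $\bar z$, so these vectors span extreme rays of $Z$. Each $H_i$ contains three independent points of $Z$ and thus defines a facet, which misses $\bar z$. The other $3m$ facets come from $\Gamma$ and contain $\bar z$.

Next choose vectors $v^1,\dots,v^{3m}\in\mathbb R^4$, any four of them linearly independent, such that
$$(v^s)^\top z^s=0\quad\text{and}\quad(v^s)^\top z>0\ \text{ for all }z\in Z\setminus\mathbb R_+z^s .$$
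Again this can be done successively: the admissible $v^s$ form a non-empty, relatively open subset of $(z^s)^\perp$, and this hyperplane contains none of the earlier vectors. Let $Y$ be the cone generated by the $v^s$. It is full-dimensional, and it is pointed because $(v^s)^\top\bar z>0$. By Euler's formula it has at most $6m-4$ facets.

With $p=n-7\ge25$, put
$$\Lambda=\mathbb R^p_+\times Y\times Z\subset\mathbb R^{n+1},\qquad\bar w=(o,o,\bar z).$$
Then $\bar w$ spans an extreme ray of $\Lambda$. There are at most $n+10m$ facets, and exactly $m$ of them miss $\bar w$.

### 3.2 The objective functions

Let $G$ be the graph on $\{1,\dots,p+2\}$ with the edges
$$\{p+2,p+1\},\ \{p+1,1\},\ \{1,2\},\ \{2,3\},\quad\text{and}\quad\{3,l\},\ \{l,p+1\}\ \text{ for }4\le l\le p .$$
This is a five-cycle with one vertex replicated and one pendant vertex $p+2$, so it is triangle-free. Any two of the vertices $1,\dots,p+1$ have distance at most two. The vertex $p+2$ is within distance two of all vertices except $2$ and $3$.

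Fix a bounded open box $\Theta\subset\mathbb R^4_{++}\times\operatorname{int}Z$. For $(\theta,\beta)\in\Theta$, where $\theta=(\theta_0,\dots,\theta_3)$, define
$$A_{\theta,\beta}[y,v,z]=h_G(y,\beta^\top v,\theta^\top z)+\theta_3^2\,\zeta(z)+\kappa\,v^\top z .\tag{8}$$

**Lemma 3.1** *If the constant $\kappa$ is large enough, then $A_{\theta,\beta}\in\mathcal G$ for all $(\theta,\beta)\in\Theta$.*

**Proof.** The value at $\bar w$ is $\theta_3^2-\theta_3^2=0$. Generate $\Lambda$ by the unit vectors of $\mathbb R^p$, the $v^s$, and one vector from each extreme ray of $Z$, among them the $z^s$. For any such generator $z'\ne z^s$ of $Z$ we have $(v^s)^\top z'>0$. Since $\Theta$ is bounded, a large $\kappa$ makes all these pairs $v^s,z'$ incompatible.

By Lemma 2.5 we only need to consider points of $\Lambda$ with $z=o$, or with $(v,z)\in\mathbb R_+v^s\times\mathbb R_+z^s$ for some $s$, or with $v=o$. In the first two cases, (8) is a value of $h_G$ on the orthant and so is nonnegative. In the third case, put $\theta'(z)=\theta^\top z-\theta_3z_3\ge0$. Then (8) equals
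$$h_G(y,0,0)+2(e^\top y)(\theta^\top z)+\theta'(z)^2+2\theta_3z_3\,\theta'(z)+\theta_3^2(z_0z_2-z_1^2),$$
which is nonnegative by (7). □

### 3.3 Proof of Theorem 1.1

Take a conic criterion with all $d_j\le N+n-32$. Apply Lemma 2.2 to the $p+2$ factors $\mathbb R_+,\dots,\mathbb R_+,Y,Z$. For $w^s=(e,v^s,z^s)$ we get
$$A_{\theta,\beta}[D_tw^s]=h_G(t_1,\dots,t_p,\ \eta_st_{p+1},\ \xi_st_{p+2}),$$
where $\eta_s=\beta^\top v^s>0$ and $\xi_s=\theta^\top z^s>0$. After rescaling the last two variables, Lemma 2.4 applies to every summand in (4).

Let $\rho_j(\theta,\beta;s)=\pi_j(A_{\theta,\beta},w^s;e_1)$ be the factor belonging to $\pi_j$. It is semialgebraic. By Lemma 2.4(b) the squares contribute nothing to the coefficient of $t_1^2$, so $\sum_j\rho_j=1$. Shrinking $\Theta$ once for each $s$, we find an open box $\Theta'$ and indices $j(s)$ such that
$$\rho_{j(s)}(\cdot\,;s)>0\quad\text{on }\Theta',\qquad s=1,\dots,3m .$$

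Suppose that $r<m$. Then there are an index $j$ and a set $S$ of four elements with $j(s)=j$ for all $s\in S$. Regard $\rho=\rho_j$, $\eta$ and $\xi$ as kernels on $\Theta'\times S$. Up to non-zero constant factors, Lemma 2.4(a) determines the following coefficients of $\pi_j$:

| monomials | number | coefficient |
|---|---|---|
| $t_it_l$ with $i\le l\le p$ | $\binom{p+1}2$ | $\rho$ |
| $t_it_{p+1}$ with $i\le p$ | $p$ | $\rho\eta$ |
| $t_it_{p+2}$ with $i\le p$, $i\notin\{2,3\}$ | $p-2$ | $\rho\xi$ |
| $t_{p+1}^2,\ t_{p+1}t_{p+2},\ t_{p+2}^2$ | $3$ | $\rho\eta^2,\ \rho\eta\xi,\ \rho\xi^2$ |

First let $\rho$ have rank one. As it is positive, multiplying by it only rescales rows and columns, and changes no rank. By the general position of the $v^s$ and of the $z^s$, the eight numbers $(\eta_s,\xi_s)_{s\in S}$ are linear coordinates on $\Theta'$. Therefore each of the kernels $\eta,\xi,\eta^2,\eta\xi,\xi^2$ has four linearly independent columns. Now (5) gives
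$$d_j\ge\binom{p+1}2+4(2p+1).\tag{9}$$

If $\rho$ has rank at least two, the first row of the table alone gives $d_j\ge2\binom{p+1}2$. This again implies (9), since $p\ge25$.

Finally, $n=p+7$ yields $N=\binom{p+1}2+7p+28$. So the right-hand side of (9) equals $N+n-31$, contradicting $d_j\le N+n-32$. □

## 4 Special case: quadratic optimization over the simplex

### 4.1 The objective functions

After permuting and rescaling coordinates, we may assume
$$\Lambda=\mathbb R^p_+\times\mathbb R^m_+,\qquad\bar w=(o,e),\qquad p=n+1-m .$$
Points of $\Lambda$ are written as $(y,z)$, and the inactive facets are given by $z_i=0$. To exclude checks of lower order, we now have to determine coefficients on open subsets of these facets.

Let $B\subset\mathbb R^m$ consist of the $m(m+1)$ unit vectors $\pm Re_k$ and $\pm R(e_k+e_l)/\sqrt2$, $k<l$. Here the orthogonal matrix $R$ is chosen generically, so that no vector in $B$ has a zero coordinate. Directly from the definition we get:

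(B1) every vector in $\mathbb R^m$ is a combination of $B$ with strictly positive coefficients;

(B2) every non-zero linear form is non-zero on at least four members of $B$;

(B3) a quadratic form with constant value $\rho$ on $B$ equals $\rho\|\cdot\|^2$.

Put $L=n-g$. The assumption of Theorem 1.2 says that
$$L>\binom{g+1}2.\tag{10}$$
Label the $y$-variables by a set $H$ of $L$ elements, by $1,2,3,4$, and by symbols $c_{iv},c'_{iv}$ for $1\le i\le m$ and $v\in B$. There are $p_0=4+2m^2(m+1)=g-m+1$ labels outside $H$, so that indeed $L+p_0=p$.

Let $G$ be the graph on these labels which consists of the path $1,2,3,4$, the edges $\{a,1\}$ and $\{a,4\}$ for all $a\in H$, and the paths $1,c'_{iv},c_{iv}$. It is connected and triangle-free, and it contains a five-cycle.

Let $\Theta=\{\theta\in\mathbb R^m_{++}:e^\top\theta=1\}$. Abbreviate $y_H=\sum_{a\in H}y_a$ and $I_i=H\cup\{c_{iv}:v\in B\}$. For $\theta\in\Theta$ we define a matrix $A_\theta$ as follows. For each $i$, its form on $z$ and the variables in $I_i$ is
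$$\Big\|z-(\theta^\top z)e-y_He_i+\sum_{v\in B}y_{c_{iv}}v\Big\|^2+2z_iy_H .\tag{11}$$
These prescriptions are consistent, since on their common variables they all reduce to
$$\|z-(\theta^\top z)e\|^2+y_H^2+2(\theta^\top z)\,y_H .\tag{12}$$
The remaining entries between $y$-variables are those of $h_G$. The remaining entries between a $y$-variable and a $z$-variable are equal to $m$.

On the $y$-variables, $A_\theta$ differs from $h_G$ only at pairs $\{a,c_{iv}\}$ with $a\in H$, and at pairs $\{c_{iv},c_{iv'}\}$ with $v\ne v'$. These have distance at least three in $G$. So $A_\theta$ has the path property of Lemma 2.4. Moreover, every entry between $a\in H$ and a $y$-variable is a non-zero constant, independent of $\theta$.

**Lemma 4.1** *We have $A_\theta\in\mathcal G$ for all $\theta\in\Theta$.*

**Proof.** By (12), $A_\theta[\bar w]=0$. We apply Lemma 2.5 with the unit vectors as generators. Two $y$-variables with entry $1$ are incompatible. So are a $y$-variable and a $z$-variable with entry $m$, because the diagonal entry of $z_k$ is $\|e_k-\theta_ke\|^2\le m$.

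Consider a support without incompatible pairs. Suppose it contains one of the labels $1,\dots,4$ or $c'_{iv}$. Then all its other members are neighbours of this label in $G$. Any two such neighbours are incompatible, so the support lies within an edge, where the form is a square.

Otherwise, note that $c_{iv}$ and $c_{kv'}$ are incompatible for $i\ne k$. So the support lies within the variables of (11) for a single $i$, and (11) is nonnegative on the orthant. □

### 4.2 Proof of Theorem 1.2

Take a conic criterion with all $d_j\le N$. Apply Lemma 2.2 to the $p$ factors $\mathbb R_+$ and the factor $\mathbb R^m_+$, whose scaling variable we call $t_*$. Let
$$Z_i=\{z\in\mathbb R^m: z_i=0,\ z_k>0\text{ for }k\ne i\}.$$
Fix $\theta\in\Theta$ and $z\in Z_i$, put $w=(e,z)$, and consider $h(t)=A_\theta[D_tw]$. Lemma 2.4 assigns to each $\pi_j(A_\theta,w;\cdot)$ a semialgebraic factor $\rho_j(\theta,z)\ge0$. As before, $\sum_j\rho_j=1$.

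We claim that $\pi_j=\rho_jh$ holds after restriction to $I_i\cup\{*\}$, and also after restriction to any $I_k$. By (11) and $z_i=0$, each of these restrictions of $h$ has the form $\|Vt\|^2$, where the columns of $V$ include $B$. By (B1), $\ker V$ meets the open orthant. By (B2), the row space of $V$ contains no non-zero vector with at most two non-zero entries. Hence no two coordinates are proportional on $\ker V$.

So Lemma 2.3 shows that the restriction of $\pi_j$ is $P[Vt]$ for some symmetric $m\times m$ matrix $P$. For $v\in B$, the value $P[v]$ is the coefficient of the square of a variable of $G$, so it equals $\rho_j$. Now (B3) proves the claim.

Every label outside $\bigcup_kI_k$ is within distance two of each $a\in H$. Together with Lemma 2.4(a) and (12), the claim therefore determines the following coefficients of $\pi_j$:

- each of the $\binom{L+1}2+Lp_0$ monomials $t_at_b$, with $a\in H$ and $b$ a label of $G$, has a fixed non-zero multiple of $\rho_j(\theta,z)$ as its coefficient;
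- each of the $L$ monomials $t_at_*$, with $a\in H$, has the coefficient $2\rho_j(\theta,z)\,\theta^\top z$.

Shrinking $\Theta$ once for each $i$, we find non-empty relatively open sets $\Theta'\subseteq\Theta$ and $U_i\subseteq Z_i$, and indices $j(i)$, such that $\rho_{j(i)}>0$ on $\Theta'\times U_i$. Fix one of these indices $j$. Let $U$ be the union of all $U_i$ with $j(i)=j$, and let $\nu$ be the dimension of its linear span. Then $\nu\ge m-1$, and $\nu=m$ if $j$ occurs for two different $i$. As $\Theta'$ spans $\mathbb R^m$, the kernel $\theta^\top z$ has rank $\nu$ on $\Theta'\times U$.

If the positive kernel $\rho_j$ has rank one on $\Theta'\times U$, then (5) gives
$$d_j\ge\binom{L+1}2+L(p_0+\nu).$$
If it has rank at least two, then $d_j\ge2\binom{L+1}2+2Lp_0$, which implies the same bound because $p_0\ge m$. Since $n=L+g$ and $p_0=g-m+1$, this bound reads
$$d_j\ge N-\binom{g+1}2+L(\nu-m+1).$$

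By (10), the case $\nu=m$ would give $d_j>N$. Hence the indices $j(1),\dots,j(m)$ are distinct. Again by (10), each of these $m$ checks has size
$$d_j\ge N-\binom{g+1}2>N-n=\binom n2 ,$$
as asserted. □
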